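# Nearly Factorially Many Thresholds in the Test Sequencing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a doctor has $n$ costly tests, whose results may be dependent given the disorder, and wants to know how the optimal strategy changes with the prior probability. The classical analysis of one test has two thresholds. We ask how many there can be with $n$ tests. For a fixed prior, coalescence reduces a decision tree of factorial size to a decision circuit of exponential size, which might suggest an exponential answer. We prove that, for fixed numbers of treatments, disorder states, and results per test, the worst case is $(n!)^{1+o(1)}$. The lower bound needs only two treatments, two disorder states, and binary tests of equal cost, with probabilities of $O(n\log n)$ bits. In our examples the best first test alternates between the same two tests $(n!)^{1-o(1)}$ times. This also happens when the prior is fixed and the cost of one test varies. Thus the size of the uncoalesced tree governs the complexity of a complete and exact one-way sensitivity analysis.

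## 1 INTRODUCTION

Suppose that a doctor has found the best way to sequence $n$ tests for one patient, and now wants a guideline that covers every prior probability of the disorder. With one test and two treatments, the guideline is familiar: withhold treatment below one threshold, treat above another, and test in between (Pauker and Kassirer, 1980). With $n$ tests the priors are still divided into intervals, each with its own optimal strategy. In this paper we determine how many intervals there can be.

Liu and Shachter (2015) study the test sequencing problem with fixed parameters and no independence assumptions. When each test has $c$ results, they find that the pure decision tree has size of order $c^n n!$, while a decision circuit needs only $O(n(c+1)^{n-1})$ arcs. The factorial disappears because the best continuation depends on what has been observed, but not on the order of the observations. They also point to sensitivity analysis on the probabilities and costs as a benefit of the circuit. It is natural to ask whether the saving survives when one of these parameters is swept through its range.

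In the worst case it does not. The number of thresholds is $O(c^n n!)$, and for large $n$ we construct problems with binary tests that have at least $(\gamma n/\log^3 n)^n$ thresholds, where $\gamma>0$ is a constant. Both bounds are $(n!)^{1+o(1)}$. We know of no earlier superexponential lower bound for this problem.

That the optimal value is convex and piecewise linear in the prior is classical (Smallwood and Sondik, 1973). Nielsen and Jensen (2003) study sensitivity analysis in influence diagrams. Bhattacharjya and Shachter (2008) use decision circuits to compute derivatives, to plot the value at sample points, and to bound the interval on which the current strategy stays optimal. These methods do not count the intervals.

Such counts are studied in parametric optimization. Shortest paths in an $N$-vertex graph can have $N^{\Theta(\log N)}$ breakpoints (Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001), even when the graph is planar (Gajjar and Radhakrishnan, 2019). Those lower bounds design their own graphs, whereas our states must be sets of observations. In fact, paths through the lattice of subsets of $n$ tests have only $2^{O(n)}$ breakpoints. This follows from Gusfield's method of splitting at the midpoint, which gives the recurrence $g(n)\le 2^n\,(g(\lfloor n/2\rfloor)+g(\lceil n/2\rceil))$. Hrubeš and Yehudayoff (2021) prove a similar exponential bound for assignments, and relate breakpoints to the size of monotone formulas. A choice among $n!$ orders is therefore not enough to produce our result, and the branching of an adaptive strategy is essential.

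Our construction borrows three ideas. As in the shortest path lower bounds, it resolves the parameter one digit at a time, using a quadratic objective. It stores the digits in the set of tests already ordered, treating that set as a write-once memory (Rivest and Shamir, 1982). It also starts from a tie in the cost-to-probability rule for sequential diagnosis (see Kalagnanam and Henrion, 1988).

Section 2 defines thresholds and Section 3 bounds their number from above. Section 4 builds a problem with many tied strategies, and Section 5 breaks the ties to obtain the lower bound. Section 6 discusses the implications and limits of the results.

## 2 NOTATION AND FRAMEWORK

We use the *general test sequencing problem* of Liu and Shachter (2015). The disorder $D$ has $b$ states and prior $\Pr\{D\}$. The treatment $T_x$ has $a$ alternatives, with values $\mathrm E[V|D,T_x]$. There are $n$ tests, and test $i$ has cost $C_i>0$ and at most $c$ results. The vector $\mathbf R$ of potential results has an arbitrary likelihood table $\Pr\{\mathbf R|D\}$. We regard $a,b,c\ge2$ as fixed, and logarithms are to base 2.

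A *strategy* $\pi$ is a tree that orders tests one at a time, never repeating a test on a path, and chooses a treatment at each leaf. Its net value $W_\pi$ is the expected value of the treatment less the expected cost of the tests. Its *loss* is $-W_\pi$.

In a *one-way sensitivity analysis*, either the prior or the cost vector is an affine function of a parameter $\tau$ in an interval, and everything else is fixed. Each $W_\pi(\tau)$ is then affine, so
$$W^*(\tau)=\max_\pi W_\pi(\tau)$$
is convex and piecewise linear. A *threshold* is an interior point at which its slope changes. This definition does not depend on how ties are broken.

If no strategy is optimal at both $\tau$ and $\tau'$, there is a threshold strictly between them. Otherwise $W^*$ would be affine between them, and a strategy optimal at the midpoint would be optimal at both ends.

Table 1 collects the main symbols, including some introduced later.

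| Symbol | Definition |
|---|---|
| $n$ | number of tests |
| $a,b,c$ | numbers of treatments, disorder states, and results per test |
| $p$ | prior probability that $D=1$, when $b=2$ |
| $\lambda$ | cost of one distinguished test |
| $\mu$ | distribution of results under which all searches tie |
| $h$ | history, a binary string |
| $h^-$ | the part of $h$ before its last 1 |
| $L$ | index of the last round |
| $M$ | number of values of a digit |
| $J(h)$ | digit chosen after history $h$, times its place value |

Table 1: **Principal Symbols**

## 3 DECISION TREE UPPER BOUND

In this section we bound the number of thresholds by the size of the pure decision tree. We use a standard fact (see Eppstein, 2018, Lemma 1, for its geometric form). If two convex piecewise linear functions have $g$ and $g'$ pieces, then their sum and their maximum each have at most $g+g'$ pieces, and can be computed in $O(g+g')$ arithmetic operations.

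For a set of observations $s$, let $U_s(\tau)$ be $\Pr\{s\}$ times the optimal value of continuing from $s$, ignoring costs already paid. Then $W^*=U_\emptyset$, and $U_s$ is the maximum of the functions
$$\sum_D \Pr\{D\}\Pr\{s|D\}\,\mathrm E[V|D,T_x]
\qquad\text{and}\qquad
-C_i\Pr\{s\}+\sum_{\rho} U_{s\cup\{\mathbf R_i=\rho\}}$$
over the treatments $T_x$ and the unused tests $i$. The treatment terms and the terms $C_i\Pr\{s\}$ are affine in $\tau$.

Let $g_m$ be the largest number of pieces of $U_s$ when $m$ tests are unused. We have $g_0\le a$ and $g_m\le a+mc\,g_{m-1}$. Dividing by $c^m m!$ and summing gives
$$g_m\le a\,c^m m!\sum_{i=0}^m\frac{1}{c^i\, i!}\le a\,e^{1/c}c^m m!.$$

We can compute $U_s$ from its successors by balanced pairwise merging, in $O(c^m m!\log n)$ operations. At most $\binom nm c^{n-m}$ sets of observations leave $m$ tests unused, and
$$\sum_{m=0}^n\binom nm c^{n-m}c^m m!\le e\,c^n n!.$$
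The $O((c+1)^n)$ operations needed for the marginals $\Pr\{s|D\}$ are dominated by this sum. This proves our first theorem.

**Theorem 1.** *A one-way sensitivity analysis of the general test sequencing problem has fewer than $a\,e^{1/c}c^n n!$ thresholds. They can be listed in $O(c^n n!\log n)$ arithmetic operations.*

This argument counts the pieces of $U_s$ again for every order in which $s$ can be reached. The next two sections show that little can be gained by counting more carefully.

## 4 SEARCH FORMULATION

In this section we construct a problem with $a=b=c=2$ whose optimal strategies form a large and simple family. We then show how to perturb it so that each state visited by these strategies carries a toll of our choice.

### 4.1 A PROBLEM IN WHICH ALL SEARCHES TIE

There are three kinds of binary tests: *singles* $X_i$, *pairs* $(Y_d,Y_d')$, and two *closing tests* $Z_0,Z_1$. There are $n$ tests in all, each of cost 1.

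A *probe* is a single or a pair. A single is *positive* if $X_i=1$, and a pair is positive if $Y_d\ne Y_d'$. A negative pair reveals a *bit*, the common result of its two tests. Let $F=1$ if some probe is positive and $F=0$ otherwise. The disorder is
$$D=Z_F.$$
The treatments are 0 and 1. A strategy is *error-free* if it chooses $T_x=Z_F$ for every result vector. Such a strategy always orders $Z_F$, since changing only that result changes $D$.

Define a distribution $\mu$ on result vectors as follows. The probe tests are independent, each single is positive with probability $1/4$, and each test in a pair is a fair coin. Independently of these, $(Z_0,Z_1)$ has the distribution
$$\zeta(00)=\zeta(11)=\tfrac1{16},\qquad \zeta(01)=\zeta(10)=\tfrac7{16}.$$
The probability of every result vector is a positive multiple of $4^{-n}$.

A *search* is a strategy that orders probes adaptively, taking the two tests of a pair consecutively, until a probe is positive or none remain. It then orders $Z_F$ and chooses the treatment $Z_F$. Let $N_0=1+4\mu\{F=1\}$.

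**Proposition 1.** *Under $\mu$, every search has expected cost $N_0$, and every other error-free strategy has expected cost at least $N_0+4^{-n}$.*

*Proof.* Fix an error-free strategy. When it stops, let $P$ be the number of completed positive probes and $H$ the number of half-completed pairs. Let $E$ be the event that it orders both closing tests.

Given all earlier observations, a single is positive with probability $1/4$, and the second test of a pair makes that pair positive with probability $1/2$. A completed pair costs 2. Hence the expected cost of the completed probes is $4\mathrm E[P]$, and the total expected cost is
$$1+4\mathrm E[P]+\mathrm E[H]+\mu(E).$$
For a search we have $P=F$, $H=0$, and $\mu(E)=0$, so this equals $N_0$.

In general,
$$P-F=(P-1)^+-\mathbf 1\{P=0,\ F=1\}.$$
Suppose that $P=0$ and $F=1$. By changing unobserved probe results we can make $F=0$ and reach the same leaf. Since the strategy is error-free, it has ordered both closing tests and found them equal. The second closing test ordered equals the first with conditional probability $1/8$, so $\mu\{P=0,F=1\}\le\mu(E)/8$. The expected cost therefore exceeds $N_0$ by at least
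$$4\mathrm E[(P-1)^+]+\mathrm E[H]+\tfrac12\mu(E).$$

Suppose this expression is zero. Since $\mu$ has full support, every path has $P\le1$, has $H=0$, and uses only one closing test. This has two consequences.

1. No test of a probe is ordered while another probe is half-completed or known to be positive. Otherwise some result vector reaching that node makes both probes positive. Its path completes both, giving $P\ge2$.
2. No closing test $Z_j$ is ordered while $F$ is undetermined. Otherwise some result vector reaching that node has $F=1-j$, and its path orders both closing tests.

The strategy cannot stop without ordering $Z_F$, so these conditions make it a search. Every other error-free strategy thus costs more than $N_0$. The gap is at least $4^{-n}$, because all of the expected costs are multiples of $4^{-n}$. □

We give a correct treatment the value 0 and an incorrect one the value $-(n+1)4^n$. A strategy that ever errs then has loss at least $n+1\ge N_0+1$. Therefore, under $\mu$,
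$$\text{searches have loss } N_0,\text{ and all other strategies have loss at least }N_0+4^{-n}. \tag{1}$$

### 4.2 TOLLS ON THE SEARCH STATES

A *search state* $s$ is a set of probes observed to be negative, together with the bits of the pairs among them. It does not record their order. Let $\omega$ denote a vector of results for all of the probe tests. For a function $\sigma$ on these vectors, write $\sigma(s)$ for the sum of $\sigma(\omega)$ over the $\omega$ consistent with $s$.

If $\omega$ has distribution $\nu$, the expected cost of a search $\pi$ is
$$1+\sum_{s\in\pi}\kappa_\pi(s)\,\nu(s). \tag{2}$$
Here the sum runs over the states at which $\pi$ orders a probe, and $\kappa_\pi(s)$ is the cost of that probe. Raising $\nu(s)$ thus acts as a toll on $s$. The next proposition shows that these tolls can be set independently.

**Proposition 2.** *For every integer-valued function $f$ on search states, there is an integer-valued function $\sigma$ on probe result vectors such that $\sigma(s)=f(s)$ for all $s$ and $\sum_\omega|\sigma(\omega)|\le3^n\max_s|f(s)|$.*

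*Proof.* Write $*$ for an unobserved probe. If the only probe is a single, take
$$\sigma(0)=f(0),\qquad \sigma(1)=f(*)-f(0).$$
If the only probe is a pair, take
$$\sigma(00)=f(00),\quad \sigma(11)=f(11),\quad \sigma(01)=f(*)-f(00)-f(11),\quad\sigma(10)=0.$$
These formulas give right inverses for the summation maps of one probe. The summation map for all probes is the tensor product of those maps, so the tensor product of the right inverses is a right inverse for it. Its entries are integers. The sum of their absolute values has a factor 3 for each single and a factor 5 for each pair, so it is at most $3^n$. □

## 5 THE LOWER BOUND

In this section we choose tolls that make an optimal search spell out the digits of the parameter. The difficulty is that there are only $2^{O(n)}$ search states, while the digits contain nearly $n\log n$ bits. We first give an objective in which each term involves at most two digits. We then keep those two digits readable from the state, and finally turn the objective into tolls.

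### 5.1 GUESSING THE DIGITS

Let $M\ge2$ and $L\ge1$ be integers, and put $Q=2M$. A *history* is a binary string $h$. If $h$ contains a 1, let $h^-$ be the prefix before its last 1, so that $h=h^-10\cdots0$.

A *guess table* $J$ assigns to each history of length at most $L$ a number
$$J(h)\in Q^{|h|}\cdot\{0,1,\dots,M-1\}.$$
By convention $J(h^-)=0$ when $h$ contains no 1. Informally, one digit is guessed in each round, starting with the least significant, and then a bit is drawn. Bit 1 replaces the remembered guess by the new one, and bit 0 keeps the old one. Thus $J(h^-)$ is the guess remembered after history $h$.

For a real number $\xi$, define
$$\Psi_\xi(J)=\sum_{|h|\le L}\Big[J(h)^2+2J(h)J(h^-)-2\xi J(h)\Big]. \tag{3}$$

**Proposition 3.** *Let $\xi=\sum_{d=0}^L\xi_d$, where $\xi_d\in Q^d\cdot\{0,\dots,M-1\}$. The unique guess table minimizing $\Psi_\xi$ is $J^*(h)=\xi_{|h|}$.*

*Proof.* Let $\Delta=J-J^*$. Write $\xi_{<d}$ and $\xi_{>d}$ for the sums of the $\xi_e$ with $e<d$ and with $e>d$. We have
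$$J(h)^2-J^*(h)^2=\Delta(h)^2+2\Delta(h)\xi_{|h|},$$
$$J(h)J(h^-)-J^*(h)J^*(h^-)=\Delta(h)J(h^-)+J^*(h)\Delta(h^-).$$
The histories $h$ with $|h|\le L$ and $h^-=g$ are $g1,g10,g100,\dots$, one of each length from $|g|+1$ to $L$. Hence
$$\sum_h J^*(h)\Delta(h^-)=\sum_g\Delta(g)\,\xi_{>|g|}.$$
Substituting these identities into Equation 3 gives
$$\Psi_\xi(J)-\Psi_\xi(J^*)=\sum_{|h|\le L}\Big[\Delta(h)^2+2\Delta(h)\big(J(h^-)-\xi_{<|h|}\big)\Big].$$

Let $d=|h|$. Both $J(h^-)$ and $\xi_{<d}$ are nonnegative and at most
$$(M-1)\frac{Q^d-1}{Q-1}<\frac{Q^d}{2}.$$
If $\Delta(h)\neq0$, then $|\Delta(h)|\ge Q^d$, so the term for $h$ is positive. If $\Delta(h)=0$, the term vanishes. □

### 5.2 STORING THE DIGITS IN THE TESTS

From now on $n$ is sufficiently large. Set
$$\ell=\lceil\log n\rceil,\qquad r=\Big\lfloor \frac n{\ell^2}\Big\rfloor,\qquad k=\Big\lfloor\frac{n-7-(\ell+1)r}{\ell(\ell+3)}\Big\rfloor,$$
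$$L=k\ell,\qquad w=k\ell+r,\qquad M=\Big\lfloor\frac1{2n}\binom r\ell\Big\rfloor.$$
In addition to the two closing tests, we use

- block 0, consisting of two singles $A_0$ and $A_1$;
- blocks $1,\dots,\ell+1$, each consisting of $w$ singles;
- pairs numbered $0,\dots,L$;
- one distinguished single $X_*$.

This accounts for $k\ell(\ell+3)+(\ell+1)r+7\le n$ tests. Any remaining tests are spare singles.

We have $L\ell=n-O(n/\ell)$. Since $\binom r\ell\ge(r/\ell)^\ell$ and $4n\le4^\ell$, we also have $M\ge(n/(8\ell^3))^\ell$. Because $n^{O(n/\ell)}=2^{O(n)}$, there is a constant $\gamma>0$ such that
$$M^L\ge\Big(\frac{\gamma n}{\log^3 n}\Big)^n. \tag{4}$$
In the other direction, $Q\le n^\ell$, so $Q^{L+1}\le n^{O(n)}$.

A block stores a digit through the subset of its tests that have been ordered. The following random code, of the kind used for write-once memories, lets us overwrite that digit by ordering $\ell$ more tests.

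**Proposition 4.** *There is a map $\varphi$ from the subsets of a $w$-element set to $\{0,\dots,M-1\}$ with the following property. For every subset $S$ with $|S|\le w-r$ and every digit $j$, some $\ell$-element subset $I$ disjoint from $S$ has $\varphi(S\cup I)=j$.*

*Proof.* Choose the values of $\varphi$ independently and uniformly. A given $(S,j)$ fails with probability at most $(1-1/M)^{\binom r\ell}\le e^{-2n}$. There are at most $2^wM\le4^n$ choices of $(S,j)$, and $4^ne^{-2n}<1$. □

We use $\varphi$ on each of blocks $1,\dots,\ell+1$. On block 0, the subset $\{A_j\}$ stores the digit $j$.

Next we assign a block $\beta(h)$ to each history of length at most $L$. Let $\beta(\emptyset)=0$. For nonempty $h$, let $\beta(h)$ be the first of blocks $1,\dots,\ell+1$ that

- differs from $\beta(h^-)$, if $h^-$ exists, and
- has been assigned to fewer than $k$ proper prefixes of $h$.

At least $\ell$ blocks meet the first condition, and $h$ has fewer than $k\ell$ nonempty proper prefixes, so such a block exists.

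A search is *obedient* if it follows this schedule for as long as its probes are negative.

1. In round 0, order one single from block 0, and then pair 0.
2. In round $d=1,\dots,L$, let $h$ consist of the bits of pairs $0,\dots,d-1$. Order $\ell$ unused singles from block $\beta(h)$, and then pair $d$.
3. Order $X_*$, and then the remaining singles in any order.

An obedient search defines a guess table. For $|h|=d$, let $J(h)$ be $Q^d$ times the digit stored in block $\beta(h)$ when pair $d$ is due after history $h$. Its first test is $A_{J(\emptyset)}$. Conversely, every guess table with $J(\emptyset)\in\{0,1\}$ comes from an obedient search. This follows from Proposition 4, since a block about to be written has at most $(k-1)\ell\le w-r$ used tests.

Call a search state *scheduled* if some obedient search visits it. The number of probes in a scheduled state determines its position in the schedule.

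**Proposition 5.**

*(i) A scheduled state at which a pair is due determines its history $h$ and the guesses $J(h)$ and $J(h^-)$ of every obedient search that visits it. A scheduled state at which $X_*$ is due likewise determines $h$ and $J(h^-)$.*

*(ii) A search that is not obedient orders a probe at some unscheduled state.*

*Proof.* (i) The state contains the bits, so it determines $h$ and the blocks assigned to the prefixes of $h$. When a pair is due, $J(h)$ can be read from block $\beta(h)$. Every prefix $g$ of $h$ with $|h^-|<|g|\le L$ satisfies $g^-=h^-$, and hence $\beta(g)\ne\beta(h^-)$. Block $\beta(h^-)$ is therefore unchanged since round $|h^-|$, and $J(h^-)$ can be read from it.

(ii) Divide the probes into classes: one for each block, one for each pair, one for $X_*$, and one for the spare singles. Through the step that orders $X_*$, the schedule prescribes the class of each probe from its position and the earlier bits. After that step no deviation is possible.

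Let $s$ be the state at which a path first deviates, and let $s'$ be a state reached when the offending probe is negative. Suppose that an obedient path reaches $s'$. In its first $|s|$ probes it orders the same pairs as appear in $s$, and it sees the same bits, because $s'$ extends $s$. At that point it has used as many probes of each class as $s$ has. Its next probe comes from the prescribed class, while the offending probe does not, so the class counts of $s'$ disagree. Thus $s'$ is unscheduled. Every state with no probes remaining is scheduled, so the search orders a probe at $s'$. □

### 5.3 THE NUMBER OF THRESHOLDS

Let $B$ be a large integer. In this subsection $O_n(\cdot)$ hides factors that are at most $n^{O(n)}$, uniformly in $B$, the strategy, and the parameter values considered. Every requirement below that $B$ be large can therefore be met with $B=n^{O(n)}$.

For $\theta\in\{0,1\}$, define the tolls
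$$f_\theta(s)=\begin{cases}
B^3 & \text{if } s \text{ is unscheduled},\\
J(h)^2+2J(h)J(h^-)+2B^2J(h) & \text{if } s \text{ is scheduled and a pair is due},\\
-8\theta B^2J(h^-) & \text{if } s \text{ is scheduled and } X_* \text{ is due},\\
0&\text{otherwise},
\end{cases}$$
where $h$ is the history of $s$. These are well defined by Proposition 5(i).

Let $\sigma_\theta$ be given by Proposition 2, and put $\nu_\theta(\omega)=\mu(\omega)+B^{-4}\sigma_\theta(\omega)$. The empty state has toll zero, so $\nu_\theta$ sums to one. Also
$$\sum_\omega|\nu_\theta(\omega)-\mu(\omega)|=O_n(1/B),$$
so $\nu_\theta$ is a positive distribution for large $B$. The likelihood table is
$$\Pr\{\omega,z\mid D=\theta\}=2\,\nu_\theta(\omega)\,\zeta(z)\,\mathbf 1\{z_{F(\omega)}=\theta\}. \tag{5}$$
It sums to one for each $\theta$ because each closing test is fair under $\zeta$. We still have $D=Z_F$, and the treatment values are those of Section 4.1.

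Let $p=\Pr\{D=1\}$, let $X_*$ cost $\lambda$, and let every other test cost 1. For $0\le\xi<Q^{L+1}$ we consider either of the settings
$$(p,\lambda)=\Big(\frac12+\frac{\xi}{2B^2},\ 1\Big)\qquad\text{or}\qquad(p,\lambda)=\Big(\frac12,\ 1+\frac{\xi}{B^2}\Big). \tag{6}$$
The first varies only the prior, and the second varies only one cost. In both, $\xi=B^2(2p\lambda-1)$. We identify the optimal strategies in three steps.

*First, every optimal strategy is a search.* If we replace $\nu_0$ and $\nu_1$ by $\mu$ and set $(p,\lambda)=(1/2,1)$, Equation 5 gives the problem of Section 4.1. The loss of any strategy therefore differs from its loss in that problem by $O_n(1/B)$. For large $B$ this is less than half of the gap in (1).

*Second, every optimal search is obedient.* By Equation 2 and Proposition 1, the loss of a search $\pi$ is exactly
$$N_0+(\lambda-1)\,\mu\{\pi\text{ orders }X_*\}+B^{-4}\sum_{s\in\pi}\kappa_\pi(s)\big[(1-p)f_0(s)+pf_1(s)\big]. \tag{7}$$
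The middle term and the total contribution of scheduled states are both $O_n(B^{-2})$. Each unscheduled state contributes at least $1/B$, since $\kappa_\pi(s)\ge1$. By Proposition 5(ii), for large $B$ every obedient search is strictly better than every other search.

*Third, an optimal obedient search minimizes $\Psi_\xi$.* Under $\mu$, every obedient search orders $X_*$ with the same probability
$$q=(3/4)^{1+L\ell}(1/2)^{L+1}.$$
It visits one state where a pair is due for each history of length at most $L$, and there $\kappa_\pi=2$. It visits one state where $X_*$ is due for each history of length $L+1$, and there $\kappa_\pi=\lambda$. The map $h\mapsto h^-$ is a bijection from the histories of length $L+1$ that contain a 1 to the histories of length at most $L$. The sum in Equation 7 is therefore
$$2\sum_{|h|\le L}\Big[J(h)^2+2J(h)J(h^-)+2B^2J(h)\Big]-8p\lambda B^2\sum_{|h|\le L}J(h)=2\Psi_\xi(J).$$
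An obedient search with guess table $J$ thus has loss
$$N_0+(\lambda-1)q+2B^{-4}\Psi_\xi(J),$$
and only the last term depends on the search.

Now let $\xi$ range over the $2M^L$ numbers
$$\xi=\sum_{d=0}^Lj_dQ^d,\qquad j_0\in\{0,1\},\quad j_1,\dots,j_L\in\{0,\dots,M-1\}.$$
The table $J^*$ of Proposition 3 has $J^*(\emptyset)=j_0$, so it is realized by an obedient search. Hence every optimal strategy has guess table $J^*$ and begins with the test $A_{j_0}$.

As these numbers $\xi$ increase, the last digit $j_0$ alternates between 0 and 1. No strategy is optimal at two consecutive ones, so a threshold separates them. Together with Equations 4 and 6, this proves our main result.

**Theorem 2.** *There is a constant $\gamma>0$ such that, for every sufficiently large $n$, there is a general test sequencing problem with $n$ tests of unit cost and $a=b=c=2$ that has the following properties for some $N\ge(\gamma n/\log^3n)^n$.*

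*(i) There are priors $p_0<p_1<\dots<p_N$ and two tests $A_0,A_1$ such that every optimal strategy at $p_i$ begins with $A_{i\bmod 2}$.*

*(ii) With the prior fixed at $1/2$, there are costs $\lambda_0<\lambda_1<\dots<\lambda_N$ for one other test such that every optimal strategy at $\lambda_i$ begins with $A_{i\bmod2}$.*

*Each of these one-way analyses has at least $N$ thresholds. The likelihoods have a common denominator of $O(n\log n)$ bits, and the treatment values are integers of $O(n)$ bits.*

The precision in part (i) is necessary up to a constant factor. Suppose that $b=2$, that the likelihoods are multiples of $1/\Lambda$, and that the costs and values are integers of magnitude at most $\Lambda$. The slope of any $W_\pi(p)$ is then a multiple of $1/\Lambda$ of magnitude at most $2(n+1)\Lambda$. There are at most $4(n+1)\Lambda^2$ thresholds, so the count in Theorem 2 requires $\log\Lambda=\Omega(n\log n)$.

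Theorem 2 extends to larger $a$, $b$, and $c$ by adding dominated treatments, and states and results of probability zero. Listing the thresholds takes at least one operation for each. Combining Theorems 1 and 2 with Stirling's formula gives the following.

**Theorem 3.** *For fixed $a,b,c\ge2$, the largest number of thresholds in a one-way sensitivity analysis of the general test sequencing problem is $(n!)^{1+o(1)}$. The worst-case number of operations needed to list them, with unit-cost arithmetic, is also $(n!)^{1+o(1)}$.*

Table 2 compares these bounds with those for a single parameter value.

| Quantity | Bound | Source |
|---|---|---|
| Size of the decision circuit | $O(n(c+1)^{n-1})$ | Liu and Shachter (2015) |
| Size of the pure decision tree | $O(c^nn!)$ | Liu and Shachter (2015) |
| Thresholds, every problem | $O(c^nn!)$ | Theorem 1 |
| Thresholds, worst case | at least $(\gamma n/\log^3n)^n$ | Theorem 2 |

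Table 2: **Solving Once and Solving for Every Parameter Value**

## 6 CONCLUSIONS

Coalescence removes the factor $n!$ from the cost of solving one test sequencing problem. We have shown that nearly all of that factor can return when we ask for the solution at every prior, or at every cost of one test. The number of thresholds is not bounded by any polynomial in the size of the decision circuit or the bit length of the input. This holds even if the doctor asks only which test to order first.

The optimal strategies in our examples identify the disorder without error. The lower bound therefore also applies to decision trees of minimum expected depth for a Boolean function, as the mixing weight between two input distributions varies.

The result concerns exact and complete analysis. Our thresholds lie in a very narrow interval, and the competing strategies differ very little in value. Derivatives at one point, and plots at a fixed resolution, can still be obtained efficiently from a decision circuit.

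Two questions remain open. Our upper and lower bounds differ by a factor $2^{O(n\log\log n)}$, and we do not know whether $n!/2^{O(n)}$ thresholds are possible. Also, Proposition 2 makes full use of the dependence allowed in the general problem, and we do not know whether tests that are conditionally independent given a binary disorder can produce superexponentially many thresholds.
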